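\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Proof of a Carrier Sensing Guarantee for Uniform-Power
Link Scheduling with Physical Interference Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Link scheduling by carrier sensing is revisited for planar networks
with uniform power, no ambient noise, path-loss exponent $\alpha>2$ and
SINR threshold $\beta\ge1$. In this setting Fan, Zhang and Ren gave an
explicit sensing range under which all concurrent transmissions
succeed. We prove their theorem, with the same constant, by sorting the
interferers and comparing two areas. No rings, summation by parts or
densest-packing results are needed. We then derive their approximation
ratio, also with the same constant, under a condition implicit in their
analysis: a link waits only while another waiting link within sensing
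range is being served. Both proofs avoid gaps in the original
arguments. The probability bound for their centralized algorithm is
included, for normalized rates and a fixed bound on the throughput lost
in repairing the rounded solution.
\end{abstract}

\section{Introduction}\label{sec:intro}
Links that share a wireless channel disturb each other, so a scheduler
has to keep concurrent transmissions apart without leaving much of the
network idle. Carrier sensing does this locally: a sender stays silent
when it hears another one within a fixed range.

Under the protocol interference model, it is easy to choose a safe
range, because conflicts are pairwise. Under the physical model
\cite{gupta}, reception depends on the signal to interference and noise
ratio (SINR), to which every active sender contributes. A sum over an
arbitrary separated set of senders must then be bounded.

Fan, Zhang and Ren \cite{fan} state three theorems for this model, and
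we keep their numbering. Theorem~\ref{thm:central} is a probability
bound for a centralized rounding algorithm. Theorem~\ref{thm:range}
gives a safe sensing range for a distributed algorithm, and
Theorem~\ref{thm:ratio} bounds the approximation ratio at that range.
The last two concern planar networks with uniform power, no noise,
$\alpha>2$ and $\beta\ge1$. We regard Theorem~\ref{thm:range}, on which
the distributed algorithm rests, as the main one.

In this paper, we reduce its proof to one observation. \emph{If the
senders are at least $2h$ apart and a receiver is within $h$ of its own
sender, then its $j$th nearest interferer is at distance at least
$h\max\{1,\sqrt{j/3}\}$.} Summing over $j$ gives the theorem, with some
room to spare in the constant.

We also give self-contained proofs of the other two theorems. For
Theorem~\ref{thm:ratio}, we make explicit that a link is deferred only
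in favor of a nearby waiting link. Our proof is no shorter than the
argument in \cite{fan}, but it covers a case which that argument omits.
Theorem~\ref{thm:central} is one inclusion of events followed by the
Chernoff bound, once the rates are normalized and the random repair term
is compared with a fixed number. We claim no new idea there.

Section~\ref{sec:related} compares earlier proofs, and
Section~\ref{sec:model} fixes the model. The centralized and
distributed algorithms are analyzed in Sections~\ref{sec:central}
and~\ref{sec:dist}, which are independent of each other.
Section~\ref{sec:concl} concludes.

\section{Related work}\label{sec:related}
The usual way to bound accumulated interference is to cut the plane
into layers, count the senders in each layer, and compare the result
with a zeta series. Goussevskaia et al.\ \cite{gow} use it for
scheduling, and its many applications are reviewed in \cite{bh}.

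The proof of Theorem~\ref{thm:range} in \cite{fan} uses rings whose
width is the sensing range $R_C$. However, it counts the senders in a
ring as if they lay on its inner circle. It allows six senders at
distances in $[R_C,2R_C)$, whereas a triangular lattice of spacing just
above $R_C$ has twelve. In \cite{fu}, Fu et al.\ obtain a different
safe range, which also protects acknowledgments. They take the
hexagonal packing as the worst case and sum over its layers.

The closest arguments to ours are those of Halld\'orsson
\cite[Lemma~3.1]{hall} and of Feng and Baccelli
\cite[Theorem~1 and Lemma~3]{fb}, both in more general settings. They
count the senders in a ball by packing disjoint balls into it, and we
borrow this idea. They then split the senders into annuli and sum by
parts, ending with a zeta series in \cite{hall} and a Stieltjes
integral in \cite{fb}. We apply the area comparison at the distance of
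each interferer, a device familiar from estimates of lattice sums. This
bounds the interference term by term, so the annuli and the summation
by parts disappear.

For the approximation ratio, the reduction to counting the links of one
feasible slot in a disk appears in \cite{fan} and in
\cite[Theorems~3.7 and~3.8]{hall}. In \cite{fan}, the count is made by
testing the SINR of the link at the center of the disk. An optimal slot
need not contain that link. The packing argument of \cite{hall} would
give the bound $(1+2R_C/(\beta^{1/\alpha}-1))^2$, with the shortest
link as the unit of length. This has a better order in the maximum link
length, but it is unavailable for $\beta=1$ and exceeds the constant of
Theorem~\ref{thm:ratio} when $\alpha$ is close to $2$. We use instead
the classical energy inequality for positive definite kernels on the
sphere (see \cite{yudin,bdm}), and prove the case we need. Ganesan
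\cite{ganesan} recently used minimum energy on a circle to count
feasible stations in a disk, in a model without separate receivers.

\section{Network and interference models}\label{sec:model}
The nodes are points of the plane, and $d(\cdot,\cdot)$ is Euclidean
distance. The set $E$ of links is finite and nonempty. Link $i$ has
sender $s_i$, receiver $r_i$ and length $\ell_i=d(s_i,r_i)>0$. Time is
slotted. When the links of $S\subseteq E$ transmit together with powers
$P_i$, link $i\in S$ succeeds if
\begin{equation}\label{eq:sinr}
\mathit{SINR}(r_i)=
\frac{P_i\,\ell_i^{-\alpha}}
{N+\sum_{j\in S\setminus\{i\}}P_j\,d(s_j,r_i)^{-\alpha}}\ge\beta .
\end{equation}
Here $N$ is the ambient noise and $\alpha>2$. A zero denominator counts
as success. We call $S$ \emph{feasible} if no two of its links share a
node and all of them succeed. As in \cite{fan}, the condition applies
to data transmissions, and control messages are not modeled.

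\section{The centralized approximation algorithm}\label{sec:central}
\subsection{Problem formulation}
A frame has $T$ slots, and link $i$ has rate $b_i$. Let
$x_i^t\in\{0,1\}$ indicate that link $i$ uses slot $t$. The integer
program of \cite{fan} maximizes the throughput
$\frac1T\sum_{i,t}b_ix_i^t$, subject to linear constraints on
interference, on shared nodes, and on serving every link. Let
$A_{Opt}$ be its optimum. Let $\hat x$ be an optimal solution of the
linear relaxation, with value $\hat A>0$. The constraints enter the
analysis only through $A_{Opt}\le\hat A$.

\subsection{Approximate algorithm with randomized rounding}
Following \cite{rt}, the algorithm sets each $x_i^t$ to $1$
independently with probability $\hat x_i^t$. This gives a throughput
$A_{rand}$. It then repairs violated constraints and returns a
throughput $A=A_{rand}+\Delta A$.

Two points in the statement of \cite{fan} have to be made precise.
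First, its bound depends on the unit of rate, while the event in
question does not. We take $0\le b_i\le T$, which includes the unit
rates simulated there and can always be arranged by rescaling. Second,
$\Delta A$ is random, but it appears in the bound as a number. We write
$D$ for that number.

\begin{theorem}[Ratio of the centralized algorithm]\label{thm:central}
Suppose $0\le b_i\le T$ for all $i$. Fix $0<\theta<1$ and a real $D$
with $\delta=\theta+D/\hat A>0$. For any repair rule,
\[
\Pr\bigl(A<(1-\theta)A_{Opt}\text{ and }\Delta A\ge D\bigr)
\le e^{-\delta^2\hat A/2}.
\]
In particular, if $\Delta A\ge D$ always holds, the algorithm is
$(1-\theta)$-approximate with probability at least
$1-e^{-(\theta+D/\hat A)^2\hat A/2}$.
\end{theorem}
\begin{IEEEproof}
The event implies $A_{rand}<(1-\theta)\hat A-D=(1-\delta)\hat A$.
What remains is the standard Chernoff calculation. If $0\le w\le1$ and
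$x\in\{0,1\}$ has mean $p$, then
\[
\mathbb E\,e^{-\delta wx}=1-p(1-e^{-\delta w})
\le e^{-pw(\delta-\delta^2/2)},
\]
because $1-e^{-y}\ge y-y^2/2$ for $y\ge0$. Take $w=b_i/T$ and multiply
over all $i$ and $t$. By Markov's inequality, the probability is at
most
$e^{\delta(1-\delta)\hat A}\,e^{-(\delta-\delta^2/2)\hat A}
=e^{-\delta^2\hat A/2}$.
\end{IEEEproof}

\section{The distributed algorithm}\label{sec:dist}
Throughout this section, as in the corresponding proofs of \cite{fan},
all senders use the same power, $N=0$ and $\beta\ge1$. The shortest
link has length $1$ and the longest has length $d_{max}$.

\subsection{Carrier sensing range calculation}
Put $k=\lfloor\log_2d_{max}\rfloor$ and
\begin{equation}\label{eq:rho}
\rho=4\Bigl(2\pi\beta\,\frac{\alpha-1}{\alpha-2}\Bigr)^{1/\alpha},
\qquad R_C=\rho\,2^k .
\end{equation}
Note that $\rho>4$.

\begin{theorem}[Carrier sensing range]\label{thm:range}
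Assume uniform power, $N=0$, $\alpha>2$ and $\beta\ge1$. Every set of
links whose senders are pairwise at least $R_C$ apart is feasible.
\end{theorem}
\begin{IEEEproof}
Let $h=R_C/2$. The open disks of radius $h$ about the senders are
disjoint. A link of length $\ell$ has $\ell/h\le2^{k+1}/h=4/\rho<1$.
So it lies in its own disk, and no two links share a node.

Fix a link of length $\ell$, and let $d_1\le d_2\le\cdots$ be the
distances from its receiver $r$ to the other senders. Since $r$ is
outside their disks, $d_j\ge h$. The disks of its own sender and of the
$j$ nearest others all lie within $d_j+h$ of $r$. Comparing areas gives
$(j+1)h^2\le(d_j+h)^2$, so
\[
jh^2\le d_j^2+2d_jh\le3d_j^2 .
\]
Thus $(h/d_j)^2\le\min\{1,3/j\}$, and
\begin{align*}
\frac1{\mathit{SINR}(r)}
&=\sum_j\Bigl(\frac{\ell}{d_j}\Bigr)^{\alpha}
\le\Bigl(\frac4\rho\Bigr)^{\alpha}
\int_0^\infty\!\min\Bigl\{1,\frac3x\Bigr\}^{\alpha/2}dx\\
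&=\Bigl(\frac4\rho\Bigr)^{\alpha}\frac{3\alpha}{\alpha-2}
=\frac{3\alpha}{2\pi(\alpha-1)}\cdot\frac1\beta<\frac1\beta,
\end{align*}
since $3\alpha<6(\alpha-1)$ for $\alpha>2$.
\end{IEEEproof}

The same proof allows $2\pi(\alpha-1)$ in \eqref{eq:rho} to be replaced
by $3\alpha$. For the values $\alpha=4$ and $\beta=10$ simulated in
\cite{fan}, this lowers $\rho$ from about $12.46$ to about $11.13$. In
what follows we keep the original $\rho$.

\subsection{Algorithm description}
Call a link \emph{waiting} until it has been served. In the algorithm
of \cite{fan}, each slot opens with a sensing phase, in which senders
try to announce themselves at random times. A sender takes the slot
unless it has already heard an announcement from within $R_C$. An
RTS-CTS phase and a data-ack phase follow. We use two properties of
each slot.
\begin{itemize}
\item \emph{Separation:} the senders of the transmitting links are
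pairwise at least $R_C$ apart.
\item \emph{Maximality:} a waiting link stays silent only if another
waiting link transmits, and their senders are within $R_C$.
\end{itemize}
By Theorem~\ref{thm:range}, separation ensures that every transmitting
link is served.

Both properties hold if sensing is exact, announcement times are
distinct, and every sender with a waiting link contends in each slot,
ahead of links already served. Maximality is not stated in \cite{fan},
where a blocked sender picks another slot at random. It is nevertheless
used there, when $q$ links are charged at most $q$ slots. Some such
condition is necessary, since no worst-case ratio can hold if a link
may idle for arbitrarily long on a free channel.

\subsection{Performance analysis}
As in the analysis of \cite{fan}, the ratio compares the numbers of
slots needed to serve all links. We also bound the number of links
served per slot.

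\begin{theorem}[Ratio of the distributed algorithm]\label{thm:ratio}
Assume uniform power, $N=0$, $\alpha>2$ and $\beta\ge1$, and let
\[
Q=d_{max}^{\alpha}(\rho+2)^{\alpha}/\beta .
\]
A schedule with separation and maximality serves all links within $Q$
times as many slots as an optimal uniform-power schedule. In each slot,
it serves at least $1/Q$ times as many waiting links as any feasible
set contains.
\end{theorem}
\begin{IEEEproof}
Write $R=R_C$. It suffices to show that \emph{a feasible set has at
most $Q$ senders in any closed disk of radius $R$}. Indeed, suppose the
last waiting link is served in slot $L$. By maximality, each of the $L$
slots serves a new link whose sender is within $R$ of that link's
sender. Any feasible schedule needs at least $L/Q$ slots for these
links. Likewise, in each slot, the disks of radius $R$ about the
senders of the waiting links served cover the senders of all waiting
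links. This gives the second assertion.

Suppose then that links $1,\dots,q$ are feasible, that their senders
lie in a disk of radius $R$, and that $q>Q$. Since
$4^{\alpha-2}\ge\alpha-1$ and $(\alpha-1)^2\ge4(\alpha-2)$,
\begin{equation}\label{eq:large}
q>\frac{\rho^\alpha}{\beta}
=32\pi\,4^{\alpha-2}\,\frac{\alpha-1}{\alpha-2}\ge128\pi>400 .
\end{equation}
Scale the disk to radius $1$, and lift each sender $s_i$ vertically to
a point $u_i$ of the unit sphere in $\mathbb R^3$. With
$d_{ij}=d(s_i,s_j)$, we have $|u_i-u_j|\ge d_{ij}/R$. On the sphere
define
\[
K(u,v)=\frac1{\frac1{20}+|u-v|^2}=\frac{20}{41-40\,u\cdot v}.
\]
We bound $\sum_{i,j}K(u_i,u_j)$ from both sides.

\emph{Upper bound.} As $\ell_i\ge1$, the triangle inequality gives
$d(s_j,r_i)/\ell_i\le1+d_{ij}$. By Cauchy--Schwarz and $R\ge4$,
\[
(1+d_{ij})^2\le(20+R^2)\Bigl(\frac1{20}+\frac{d_{ij}^2}{R^2}\Bigr)
\le\frac{(R+2)^2}{K(u_i,u_j)} .
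\]
Hence \eqref{eq:sinr} and $R+2\le d_{max}(\rho+2)$ give, for each $i$,
\[
\sum_{j\ne i}K(u_i,u_j)^{\alpha/2}\le(R+2)^\alpha/\beta\le Q<q .
\]
Since $\alpha/2>1$, the power mean inequality yields
$\sum_{j\ne i}K(u_i,u_j)\le q$. As $K(u,u)=20$, the double sum is at
most $q(q+20)$.

\emph{Lower bound.} Let $\sigma$ be the uniform probability measure on
the sphere. By Archimedes' theorem on the area of a spherical zone,
$u\cdot v$ is uniform on $[-1,1]$ when $v$ has law $\sigma$. So for
every $u$,
\[
\int K(u,v)\,d\sigma(v)=\frac12\int_{-1}^1\frac{20\,dt}{41-40t}=\ln3 .
\]
Put $\mu=\sum_i\delta_{u_i}-q\sigma$, where $\delta_u$ is the unit mass
at $u$. The kernel $K$ is a uniformly convergent geometric series in
$u\cdot v$ with positive coefficients, and
$\iint(u\cdot v)^n\,d\mu\,d\mu=\|\int u^{\otimes n}d\mu\|^2\ge0$.
Therefore
\[
0\le\iint K\,d\mu\,d\mu=\sum_{i,j}K(u_i,u_j)-q^2\ln3 .
\]

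The two bounds give $q\ln3\le q+20$. Thus $q<203$, which contradicts
\eqref{eq:large}.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}
For noiseless planar networks with uniform power, $\alpha>2$ and
$\beta\ge1$, the sensing range of Fan, Zhang and Ren is safe because of
a single area comparison, made at the distance of each interferer.
Their approximation ratio holds with its stated constant for every
separated and maximal schedule, whether or not an optimal slot contains
the link at the center of the sensing disk.

\end{document}
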